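# Repeated Data Disclosure with a Non-invertible Leakage Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes useful data $Y$, correlated with private data $X$, and discloses $U$. A non-invertible leakage matrix lets the agent disclose information without leakage. We ask how much of this utility survives when the mechanism is run $k$ times independently on the same $Y$ and the outputs must jointly satisfy the strong $\ell_1$-privacy criterion with leakage $\epsilon$. We answer for finite sources whose leakage matrix has full row rank and for which no non-constant function of $Y$ is independent of $X$. This is the generic case when $|\mathcal X|\le|\mathcal Y|$.

For $\epsilon=0$, the utility of one run is at most $\log(1+\lfloor\nu/k\rfloor)$, where $\nu$ is the nullity of the leakage matrix. This bound is attained up to an additive constant when $|\mathcal X|$ is bounded and the source is evenly spread over the letters of $Y$. Let $\kappa$ be the largest number of runs that allows positive utility without leakage. For $k>\kappa$ and small $\epsilon$, the optimal utility has order $\epsilon^{2/(\kappa+1)}/k^2$. For binary $X$ we give a combinatorial formula for $\kappa$, and for even $\kappa$ we find the exact leading constant.

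## I. Introduction

A record is rarely requested only once. Several servers may hold copies of it, and a server may keep no log of its answers. Users who pool their answers then see independent outputs of a privacy mechanism applied to the same data.

Most information-theoretic designs treat a single disclosure. In [1], both utility and leakage are measured by mutual information. In [2], the design under perfect privacy is reduced to a linear program, whose value is positive exactly when the leakage matrix $P_{X|Y}$ has a non-trivial null space. In [3], an invertible leakage matrix is considered, and the utility is quadratic in a small point-wise leakage. In [4], Zamani, Oechtering and Skoglund introduce the strong $\ell_1$-privacy criterion and combine the null space with the non-singular part of the leakage matrix. Further bounds for this criterion are given in [5].

Guarantees that depend on a prior need not compose [6]. In [7], mechanisms are exhibited that leak nothing in one run and reveal the secret after a few, and conditions for linear composition are derived. In [8], sequential releases to colluding users are optimized by an iterative algorithm, for an agent who remembers its earlier outputs. These works do not determine how many independent runs a given source can bear, or the best utility for a given number of runs.

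In this paper we study these two questions in the model of [4]. They are related to the identifiability of mixtures from grouped samples [9] and of tensor decompositions [10], and our upper bound applies the splitting theorem of Lovitz and Petrov [10]. Sharpness examples in that literature are free to choose the weights of the components. Here the source prescribes the weights, and they are vectors, which is the main difficulty in constructing mechanisms.

Our contributions are as follows.

**(i)** In Section II, we formulate the problem and define irreducible sources, for which no non-constant function of $Y$ is independent of $X$.

**(ii)** In Sections III-A and III-B, we show for irreducible sources that independent disclosures with no joint leakage satisfy $\sum_i(e^{I(U_i;Y)}-1)\le|\mathcal Y|-|\mathcal X|$. For evenly spread sources and bounded $|\mathcal X|$, we show that this is tight up to an additive constant in each utility.

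**(iii)** In Sections III-C and III-D, again for irreducible sources, we find the order of the utility for small leakage once the number of runs exceeds a threshold. For binary $X$ we find the threshold exactly, and also the leading constant when the threshold is even.

**(iv)** In Sections IV and V, we explain why designs based on extreme points fail under repetition and revisit two examples of [4].

Section VI concludes the paper.

## II. System Model and Problem Formulation

Let $X$ and $Y$ have finite alphabets with $2\le|\mathcal X|\le|\mathcal Y|$ and positive marginals. We assume that $P_{X|Y}$ has full row rank, so its nullity is $\nu=|\mathcal Y|-|\mathcal X|$. Logarithms are natural. The disclosed data $U^k=(U_1,\dots,U_k)$ take finitely many values, and

$$P_{XYU^k}(x,y,u^k)=P_{XY}(x,y)\,g_{u^k}(y),\qquad g_{u^k}(y)=\prod_{i=1}^kP_{U_i|Y}(u_i|y).$$

Unless stated otherwise, all $k$ kernels equal one kernel $P_{U|Y}$. We impose the strong $\ell_1$-privacy criterion of [4] on the whole tuple:

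$$\|P_{X|U^k=u^k}-P_X\|_1\le\epsilon\quad\text{whenever }P_{U^k}(u^k)>0.\tag{1}$$

The design problem is

$$f_k(\epsilon)=\sup\{I(U;Y):\ P_{U|Y}\text{ satisfies (1)}\}.$$

**Remark 1.** For $k=1$ this is the problem of [4]. An agent with memory could give every user the same answer. Thus $f_1-f_k$ is the price of answering without memory or shared randomness.

Define the vectors

$$w_y=P_Y(y)\,(P_{X|Y=y}-P_X),\qquad w(g)=\sum_yg(y)w_y\quad\text{for }g:\mathcal Y\to\mathbb R,$$

and write $w(A)=w(\mathbf 1_A)$ for $A\subseteq\mathcal Y$. Note that $w(\mathcal Y)=0$. By Bayes' rule, (1) is equivalent to

$$\|w(g_{u^k})\|_1\le\epsilon\,\mathbb E[g_{u^k}(Y)]\quad\text{for all }u^k.\tag{2}$$

Summing over outputs shows that (2) also holds for every sub-tuple of $U^k$.

**Definition 1.** A function $T$ of $Y$ is *private* if it is independent of $X$. Let $H_{\rm det}$ be the largest entropy of a private function. The source is *irreducible* if $H_{\rm det}=0$, that is, if $w(A)\ne0$ for every non-empty proper subset $A$ of $\mathcal Y$.

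Each condition $w(A)=0$ is a non-trivial polynomial equation in $P_{XY}$. Hence almost every source is irreducible.

**Definition 2.** The *repetition threshold* is $\kappa=\sup\{k:f_k(0)>0\}$, with $\kappa=0$ if $f_1(0)=0$.

**Proposition 1.** *We have $f_k(0)>0$ if and only if some non-constant $\theta:\mathcal Y\to\mathbb R$ satisfies*

$$w(\theta^j)=0,\qquad 1\le j\le k.\tag{3}$$

*Proof.* An informative kernel has a non-constant row $\theta=P_{U|Y}(u|\cdot)$, and (2) for the sub-tuples $(u,\dots,u)$ gives (3). Conversely, (3) is invariant under affine changes of $\theta$, so we may assume $0\le\theta\le1$. For the binary kernel $P_{U|Y}(1|y)=\theta(y)$, every $g_{u^k}$ is a polynomial of degree $k$ in $\theta$. Hence $w(g_{u^k})=0$. ∎

## III. Privacy Mechanism Design

### A. An upper bound for zero leakage

A private function can be repeated indefinitely. The next theorem shows that all other utility is drawn from a budget of size $\nu$, which the runs must share.

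**Theorem 1.** *For every source and every $k\ge1$,*

$$H_{\rm det}\le f_k(0)\le H_{\rm det}+\log\big(1+\lfloor\nu/k\rfloor\big).$$

*Suppose that the source is irreducible and that $k$ possibly different kernels satisfy (1) with $\epsilon=0$. Then*

$$\sum_{i=1}^k\big(e^{I(U_i;Y)}-1\big)\le\sum_{i=1}^k\big(\operatorname{rank}P_{U_i|Y}-1\big)\le\nu.\tag{4}$$

*In particular, $\kappa\le\nu$ for irreducible sources.*

*Proof.* See Appendix A. ∎

For one run, the bound $f_1(0)\le\log(1+\nu)$ appears in [2].

### B. Mechanisms that approach the bound

We measure the largest share of a single letter of $Y$ by

$$\tau=\max_y\ \max_{b\in\mathbb R^{\mathcal X}\setminus\{0\}}\frac{|\sum_xb(x)P_{XY}(x,y)|}{\sum_{y'}|\sum_xb(x)P_{XY}(x,y')|}.$$

Taking $b$ constant gives $P_Y(y)\le\tau$. We call the source *$\beta$-spread* if $\tau\le\beta/|\mathcal Y|$. "Evenly spread" means that $\beta$ is bounded.

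**Theorem 2.** *For every source and every $k\ge1$, the following hold.*

*(a) With one kernel used $k$ times,*

$$f_k(0)\ge\log\frac1{120|\mathcal X|^6k\tau}.$$

*(b) Let $R_1,\dots,R_k\ge0$ satisfy $\sum_ie^{R_i}\le1/(240|\mathcal X|^6\tau)$. Then there are $k$ possibly different kernels that satisfy (1) with $\epsilon=0$ and have $I(U_i;Y)\ge R_i$ for all $i$.*

*Proof.* We build an increasing chain of subsets of $\mathcal Y$ whose images under $w$ visit all sides of the origin many times. A fixed-point argument then places the columns of the kernels along a path so that all leakage terms cancel exactly. The two steps are Lemmas 2 and 1 in Appendix B, and they are combined in Appendix C. ∎

**Corollary 1.** *Let the source be irreducible and $\beta$-spread, and put $c=\log(480\beta|\mathcal X|^6)$. For all $k\ge1$,*

$$\log\Big(1+\frac{|\mathcal Y|}k\Big)-c\le f_k(0)\le\log\Big(1+\frac{|\mathcal Y|}k\Big).$$

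*Moreover, if $R_i\ge0$ and $\sum_i(e^{R_i}-1)\le\nu$, then different kernels achieve utilities at least $R_i-c$ with no joint leakage.*

*Proof.* The first claim follows from Theorems 1 and 2(a), since $\log(1+x)\le\log2+\max\{0,\log x\}$. For the second, give constant outputs to the users with $R_i<c$. The other users have $e^{R_i}\le2(e^{R_i}-1)$, so Theorem 2(b) applies to their rates $R_i-c$. ∎

**Remark 2.** Fix $\mathcal X$, let $Y$ be uniform, and draw the columns of $P_{X|Y}$ independently as copies of a vector $Q$ that has a density on the simplex. The source is irreducible almost surely. The average of $|\langle b,P_{X|Y=y}\rangle|$ over $y$ converges to $\mathbb E|\langle b,Q\rangle|>0$, uniformly on $\|b\|_\infty=1$. Hence $\beta$ stays bounded almost surely as $|\mathcal Y|\to\infty$. By Corollary 1, the least possible $H(Y|U)$ at $\epsilon=0$ is $\log k+O(1)$, uniformly for $1\le k\le|\mathcal Y|$.

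### C. Non-zero leakage

Beyond the threshold, all utility comes from leakage. The null space still matters, because the threshold sets the exponent.

**Theorem 3.** *For every irreducible source there are $c_1,c_2,\epsilon_0>0$ such that, for all $k>\kappa$ and $0<\epsilon\le\epsilon_0$,*

$$c_1\frac{\epsilon^{2/(\kappa+1)}}{k^2}\le f_k(\epsilon)\le c_2\frac{\epsilon^{2/(\kappa+1)}}{k^2}.$$

*The lower bound is achieved by a binary $U$.*

*Proof.* See Appendix D. ∎

For an invertible leakage matrix we have $\kappa=0$, which recovers the quadratic law of [3], [4]. By Corollary 1 and Remark 2, the exponent can be arbitrarily small.

### D. Binary private data

Let $\mathcal X=\{1,2\}$. Then $w_y=(a_y,-a_y)$, where $a_y=P_{XY}(1,y)-P_X(1)P_Y(y)$. Write $a(g)=\sum_ya_yg(y)$, so that $\|w(g)\|_1=2|a(g)|$.

**Theorem 4.** *For an irreducible source with binary $X$, the threshold $\kappa$ is the largest number of sign changes in the sequence*

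$$F_i=a_{y_1}+\dots+a_{y_i},\qquad 1\le i<|\mathcal Y|,$$

*over all orderings $y_1,y_2,\dots$ of $\mathcal Y$.*

*Proof.* By irreducibility, no $F_i$ is zero. Suppose that an ordering has $k\ge1$ sign changes. No polynomial of degree less than $k$ can take the signs of the $F_i$ at increasing points. Lemma 1 in Appendix B therefore gives numbers $0=\theta_0\le\dots\le\theta_{|\mathcal Y|-1}=1$. Put $\theta(y_{i+1})=\theta_i$. Summation by parts gives

$$a(\theta^j)=-\sum_iF_i(\theta_i^j-\theta_{i-1}^j)=0,\qquad1\le j\le k,$$

so $\kappa\ge k$ by Proposition 1.

The other direction is the classical sign-change argument [11]. Let a non-constant $\theta$ satisfy (3), and put $F(t)=\sum_{y:\theta(y)\le t}a_y$ on $[\min\theta,\max\theta)$. Integration by parts shows that $F$ is orthogonal to all polynomials of degree less than $k$. If $F$ had fewer than $k$ sign changes, one such polynomial would have the sign of $F$ almost everywhere, a contradiction. The values of $F$ are a subsequence of the partial sums obtained by ordering $\mathcal Y$ according to $\theta$. ∎

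For the leading constant, put $r=\kappa+1$ and $\|\theta\|^2=\mathbb E[\theta(Y)^2]$. Define

$$\mu=\min\{|a(\theta^r)|:\ \mathbb E\theta(Y)=0,\ \|\theta\|=1,\ a(\theta^j)=0\text{ for }1\le j<r\},$$

$$E_{r,k}=\min_{p\text{ monic of degree }r}\ \ \max_{t\in\{-k,-k+2,\dots,k\}}|p(t)|.$$

Proposition 1 and compactness give $\mu>0$. The discrete Chebyshev constant $E_{r,k}$ is positive for $k\ge r$.

**Theorem 5.** *Let the source be irreducible, with binary $X$ and even $\kappa$. For every fixed $k>\kappa$, as $\epsilon\to0$,*

$$f_k(\epsilon)=\Big(\frac12+o(1)\Big)\Big(\frac{r!\,\epsilon}{2\mu E_{r,k}}\Big)^{2/r}.$$

*Proof.* See Appendix E. ∎

## IV. Geometric Interpretation and Discussion

Let $\mathbb S=\{q\ge0:P_{X|Y}q=P_X\}$. For one run with no leakage, the optimal posteriors of $Y$ are extreme points of $\mathbb S$ [2]. For small leakage, [4] uses perturbations of these points. With $k$ runs and no leakage, the successive posteriors form a martingale that must stay in $\mathbb S$ for $k$ steps. An extreme point leaves no room for a further step.

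**Proposition 2.** *Let the source be irreducible. If $I(U;Y)>0$ and some posterior $P_{Y|U=u}\ne P_Y$ is an extreme point of $\mathbb S$, then two runs have non-zero leakage.*

*Proof.* Otherwise the posteriors given $(u,u')$ lie in $\mathbb S$ and average to $P_{Y|U=u}$, so they all equal it. Taking $u'=u$ shows that $P_{U|Y}(u|\cdot)$ is constant on its support $A$. Then $w(A)=0$, so $A=\mathcal Y$ and $P_{Y|U=u}=P_Y$, a contradiction. ∎

Different kernels can behave very differently from one repeated kernel when the source is not evenly spread.

**Proposition 3.** *For every irreducible source with binary $X$, the largest number of informative, possibly different kernels with no joint leakage is exactly $|\mathcal Y|-2$.*

*Proof.* The upper bound follows from (4). Assign distinct reals $t_y$ to the letters, placing those with $a_y>0$ first. The function $z\mapsto\sum_ya_y/(t_y-z)$ has a zero between any two adjacent poles whose coefficients have the same sign. This gives $|\mathcal Y|-2$ distinct zeros $z_i$.

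Put $\theta_i(y)=1/(t_y-z_i)$, so that $a(\theta_i)=0$. By partial fractions, each non-empty product of distinct $\theta_i$ is a linear combination of the $\theta_i$. Hence the kernels $P_{U_i|Y}(\pm1|y)=(1\pm s\theta_i(y))/2$, for small $s>0$, satisfy (2) with $\epsilon=0$. ∎

For comparison, if exactly one $a_y$ is positive, then Theorem 4 gives $\kappa\le1$ however large $\mathcal Y$ is.

## V. Examples

### A. A source that bears exactly two runs

Example 2 of [4] has $P_Y=(\frac12,\frac14,\frac18,\frac18)$ and $P_{X|Y}(1|\cdot)=(0.3,0.8,0.5,0.4)$. The mechanism given there for $\epsilon=0.01$ has one posterior supported on $\{1,2\}$ and another on $\{2,4\}$. These two outputs together reveal $Y=2$, so two runs have leakage at least $0.675$.

Here $640a=(-52,54,3,-5)$, and the source is irreducible. The ordering $1,2,4,3$ has partial sums proportional to $-52,2,-3$, so $\kappa=2$. Up to affine changes, the non-constant solutions of (3) with $k=2$ are

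$$\theta=\Big(0,\ 1,\ x,\ \frac{54+3x}5\Big),\qquad x=27\pm3\sqrt{130}.$$

Rescaling either one into $[0,1]$ gives a binary mechanism that can be run twice without leakage. After centering and normalization, the two values of $|a(\theta^3)|$ are approximately $0.0179$ and $0.0917$. Since $E_{3,3}=6$, Theorem 5 gives $f_3(\epsilon)\sim\frac12(\epsilon/2\mu)^{2/3}\approx4.6\,\epsilon^{2/3}$ nats.

### B. The watermark source

In the watermark example of [4], $a=(-0.044,0.044,-0.036,0.036)$. This source is reducible. Its only non-trivial private partition is $\{1,2\},\{3,4\}$, with probabilities $\frac34$ and $\frac14$. Since $\nu=2$, Theorem 1 gives $f_k(0)=H_{\rm det}\approx0.562$ nats for every $k\ge3$. Thus, for three or more runs without leakage, it is optimal to disclose the first image and nothing else.

## VI. Conclusion

For irreducible sources, the null space of the leakage matrix is a finite resource that independent disclosures must share. For evenly spread sources with bounded $|\mathcal X|$, we determined the resulting utility up to an additive constant. Beyond the threshold $\kappa$, a small leakage buys utility of order $\epsilon^{2/(\kappa+1)}/k^2$.

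We have not optimized the dependence on $|\mathcal X|$ in Theorem 2, and its proof gives no efficient algorithm. We have also not determined the leading constant in Theorem 3 for odd $\kappa$ or non-binary $X$.

## Appendix A

We prove Theorem 1 from two known facts.

The first is that $e^{I(U;Y)}\le\operatorname{rank}P_{U|Y}$. Mutual information is at most maximal leakage [12], so $e^{I(U;Y)}\le\sum_u\max_yP_{U|Y}(u|y)$. Let $\hat y(u)$ attain the maximum. The sum is the trace of the stochastic matrix of the channel $Y\to\hat y(U)$. That matrix has at most $\operatorname{rank}P_{U|Y}$ non-zero eigenvalues, each of modulus at most one.

The second is the following result of Lovitz and Petrov. A closely related inequality for products of codes is due to Mirandola and Zémor [13].

**Splitting theorem** ([10, Corollary 10]). *Let $z_1,\dots,z_n$, $n\ge2$, be non-zero product tensors with at least two factors. Let $d_j$ be the dimension of the span of their $j$-th factors. If $n\le1+\sum_j(d_j-1)$, then the tensors can be divided into two non-empty families whose spans intersect only in zero.*

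Suppose that (1) holds with $\epsilon=0$, and put

$$z_y=w_y\otimes P_{U_1|Y=y}\otimes\dots\otimes P_{U_k|Y=y}.$$

By (2), $\sum_yz_y=0$. Partition $\mathcal Y$ into inclusion-minimal non-empty sets $A$ with $\sum_{y\in A}z_y=0$, and let $T$ be the cell containing $Y$. Summing over the outputs gives $w(A)=0$, so $T$ is private.

Fix a cell $A$. Let $\rho$ and $r_i$ be the ranks of $P_{X|Y}$ and $P_{U_i|Y}$ restricted to the columns in $A$. We claim that

$$\sum_i(r_i-1)\le|A|-\rho\le\nu.\tag{5}$$

The second inequality holds because deleting columns cannot increase the nullity. The first is trivial if $|A|=1$.

Let $|A|\ge2$. By minimality, the $z_y$ with $y\in A$ are non-zero. They cannot be divided as in the splitting theorem, since each of the two families would then sum to zero. Because $w(A)=0$, the columns of $P_{X|Y}$ in $A$ span $\mathbb RP_X\oplus\operatorname{span}\{w_y:y\in A\}$. Hence these $w_y$ span a space of dimension $\rho-1$. The splitting theorem gives $|A|\ge2+(\rho-2)+\sum_i(r_i-1)$, which proves (5).

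For an irreducible source we have $A=\mathcal Y$, and (4) follows. For identical kernels and any source, (5) gives $r_i\le1+\lfloor\nu/k\rfloor$ in each cell. Therefore

$$I(U;Y)\le H(T)+I(U;Y|T)\le H_{\rm det}+\log(1+\lfloor\nu/k\rfloor).$$

The lower bound is attained by disclosing a private function of maximal entropy. ∎

## Appendix B

The first lemma cancels moments by choosing the lengths of steps whose heights are prescribed. Topological existence proofs for related moment problems include the Hobby–Rice theorem [14] and the construction of spherical designs in [15].

**Lemma 1.** *Let $F_1,\dots,F_n\in\mathbb R^d$ and $q\ge1$. Suppose that there is no polynomial $p:\mathbb R\to\mathbb R^d$ of degree less than $q$, together with points $t_1<\dots<t_n$, such that $\langle F_i,p(t_i)\rangle>0$ for all $i$. Then there are $0=\theta_0\le\dots\le\theta_n=1$ such that*

$$\sum_{i=1}^nF_i\,\big(G(\theta_i)-G(\theta_{i-1})\big)=0$$

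*for every real polynomial $G$ of degree at most $q$.*

*Proof.* For $\lambda$ in the probability simplex of $\mathbb R^n$, put $\theta_i=\lambda_1+\dots+\lambda_i$ and

$$V_i(\lambda)=\Big(F_i\int_0^1(\theta_{i-1}+s\lambda_i)^j\,ds\Big)_{j=0}^{q-1}\in\mathbb R^{dq}.$$

Let $\Phi(\lambda)$ be the set of probability vectors $\lambda'$ with $\sum_i\lambda_i'V_i(\lambda)=0$. These sets are convex. The map $\Phi$ has a closed graph, because each $V_i$ is continuous.

Suppose that $\Phi(\lambda)$ is empty. Then some linear functional is positive on every $V_i(\lambda)$. Equivalently, some $p$ of degree less than $q$ satisfies $\int_0^1\langle F_i,p(\theta_{i-1}+s\lambda_i)\rangle ds>0$ for all $i$. Choose $t_i\in[\theta_{i-1},\theta_i]$ with $\langle F_i,p(t_i)\rangle>0$. A small perturbation makes the $t_i$ strictly increasing, which contradicts the hypothesis.

By Kakutani's theorem, some $\lambda$ belongs to $\Phi(\lambda)$. For this $\lambda$ we have $\sum_iF_i\int_{\theta_{i-1}}^{\theta_i}t^jdt=0$ for all $j<q$, which is the claim. ∎

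From now on let $d=|\mathcal X|-1$. By full row rank, the $w_y$ span the $d$-dimensional space $W$ of zero-sum vectors in $\mathbb R^{\mathcal X}$.

**Lemma 2.** *Let $L\ge1$ be an integer with $10d^2(d+1)L\tau\le1$. There are a basis $e_1,\dots,e_d$ of $W$ and sets $\emptyset=A_0\subseteq\dots\subseteq A_L=\mathcal Y$ with the following properties.*

*(a) $l/L\le P_Y(A_l)\le l/L+\tau$ for all $l$.*

*(b) For every $l\ge1$, $c\in\{1,\dots,d\}$ and $\sigma=\pm1$, there is a set $C$ with $A_{l-1}\subseteq C\subseteq A_l$ and $2L\,w(C)=\sigma e_c+\eta$. The coordinates of $\eta$ in this basis have absolute sum at most one.*

*Proof.* Let $Z=\{w(h):\|h\|_\infty\le1\}$. Its support function is $b\mapsto\sum_y|\langle b,w_y\rangle|$. Since

$$\langle b,w_y\rangle=\sum_x\big(b(x)-\mathbb Eb(X)\big)P_{XY}(x,y),$$

the definition of $\tau$ gives $w_y\in\tau Z$.

Choose $e_c=w(h_c)$, with $\|h_c\|_\infty\le1$, to maximize $|\det(e_1,\dots,e_d)|$. By Cramer's rule, every point of $Z$ has coordinates in $[-1,1]$ in this basis. Let $|\cdot|_\infty$ be the maximum norm in these coordinates. Then $|w_y|_\infty\le\tau$.

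Put $\Delta=d(d+1)$ and

$$v_y=\Big(w_y,\ \big(h_c(y)w_y-P_Y(y)e_c\big)_{c=1}^d\Big)\in\mathbb R^\Delta.$$

These vectors sum to zero and have norm at most $2\tau$. We use the Steinitz lemma in the form of [16]: vectors of norm at most one that sum to zero in a $\Delta$-dimensional normed space can be ordered so that every partial sum has norm at most $\Delta$.

Order $\mathcal Y$ accordingly, and let $A_l$ be the shortest initial segment of probability at least $l/L$. Then (a) holds, and

$$|w(A_l)|_\infty\le2\Delta\tau,\qquad|w(h_c\mathbf 1_{A_l})-P_Y(A_l)e_c|_\infty\le2\Delta\tau.$$

Let $B=A_l\setminus A_{l-1}$ and $\phi=\mathbf 1_{A_{l-1}}+\frac12(1+\sigma h_c)\mathbf 1_B$. We have

$$w(\phi)=\tfrac12\big(w(A_{l-1})+w(A_l)\big)+\tfrac\sigma2\,w(h_c\mathbf 1_B).$$

Since $|P_Y(B)-1/L|\le\tau$, it follows that $|w(\phi)-\sigma e_c/(2L)|_\infty\le4\Delta\tau+\tau/2$.

Consider the polytope of functions $\mathcal Y\to[0,1]$ that agree with $\phi$ outside $B$ and have the same image under $w$. A vertex has at most $d$ fractional values. Rounding them gives a set $C$ between $A_{l-1}$ and $A_l$ with

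$$|w(C)-\sigma e_c/(2L)|_\infty\le4\Delta\tau+\tau/2+d\tau\le5\Delta\tau.$$

The coordinates of $\eta$ therefore have absolute sum at most $10Ld\Delta\tau\le1$. ∎

## Appendix C

We prove both parts of Theorem 2 by one construction. Let $q$ and $M$ be positive integers with $20|\mathcal X|^6qM\tau\le1$. Suppose that each user $i$ is assigned a divisor $M_i$ of $M$ and a residue class $S_i\subseteq\{1,\dots,M\}$ modulo $M/M_i$. Suppose also that each integer belongs to $S_i$ for at most $q$ users. We construct kernels with no joint leakage and

$$I(U_i;Y)\ge\log(M_i/3).\tag{6}$$

*Step 1: the chain.* Put $n=2d^3q$ and $L=Mn$, so that Lemma 2 applies. Label the indices $l=1,\dots,L$ cyclically by the $2d$ pairs $(c,\sigma)$. Let $C_l$ be the set from Lemma 2(b) for the index $l$ and its label. With $C_0=\emptyset$ and $C_{L+1}=\mathcal Y$, these sets form an increasing chain. Divide the indices $1,\dots,L$ into $M$ consecutive *stages* of length $n$. Each stage contains $d^2q$ full cycles of labels.

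*Step 2: cancellation in one stage.* Let $F_1,\dots,F_n$ be the vectors $2L\,w(C_l)$ of one stage, written in the basis of Lemma 2. Suppose that $p=(p_1,\dots,p_d)$ has degree less than $q$ and that $\langle F_j,p(t_j)\rangle>0$ for some $t_1<\dots<t_n$.

There are $d^2$ polynomials of the form $p_c$ or $p_c\pm p_{c'}$ with $c<c'$. Those that are not identically zero have at most $d^2(q-1)$ zeros in total. The points $t_j$ of the $d^2q$ cycles span disjoint closed intervals, so one of these intervals contains no such zero.

On that interval, the order of the $2d$ polynomials $\pm p_c$ is constant. Hence one of them, say $-\sigma p_c$, equals $\max_{c'}|p_{c'}|$ throughout. At the index $j$ of this cycle with label $(c,\sigma)$,

$$\langle F_j,p(t_j)\rangle=\sigma p_c(t_j)+\langle\eta,p(t_j)\rangle\le0,$$

a contradiction. Thus Lemma 1 gives numbers $0=\theta^m_0\le\dots\le\theta^m_n=1$ for each stage $m$.

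*Step 3: the kernels.* User $i$ has outputs $0,\dots,M_i$. Let $l=(m-1)n+j$ with $0\le j\le n$, and let $b$ be the number of elements of $S_i$ smaller than $m$. Writing $\delta_b$ for the point mass at $b$, define

$$\pi^i_l=\begin{cases}(1-\theta^m_j)\,\delta_b+\theta^m_j\,\delta_{b+1},&m\in S_i,\\ \delta_b,&m\notin S_i.\end{cases}$$

The definitions agree where two stages meet. Set $P_{U_i|Y=y}=\pi^i_l$ for $y\in C_{l+1}\setminus C_l$, $0\le l\le L$.

Fix $u^k$ and let $G_l=\prod_i\pi^i_l(u_i)$. Since $w(C_0)=w(C_{L+1})=0$,

$$w(g_{u^k})=\sum_{l=0}^LG_l\big(w(C_{l+1})-w(C_l)\big)=-\sum_{l=1}^Lw(C_l)(G_l-G_{l-1}).$$

Within stage $m$, $G_l$ is a fixed polynomial of degree at most $q$ evaluated at $\theta^m_j$. By Step 2, each stage contributes zero. Hence (2) holds with $\epsilon=0$.

*Step 4: the utility.* A given output of user $i$ is used only in a run of consecutive stages $m,\dots,m'$ with $m'-m\le M/M_i$. Since $\theta^m_0=0$ and $\theta^{m'}_n=1$, its posterior is supported on $A_{m'n}\setminus A_{(m-1)n}$. This set has probability at most $1/M_i+1/M+\tau\le3/M_i$. Hence $D(P_{Y|U_i=u}\|P_Y)\ge\log(M_i/3)$ for every output of positive probability, which proves (6).

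*Step 5: the parameters.* For (a), let $x=1/(20|\mathcal X|^6k\tau)$. The claim is trivial if $x<1$. Otherwise take $q=k$ and $M_i=M=\lfloor x\rfloor\ge x/2$. All kernels coincide, and (6) gives (a).

For (b), take $q=1$ and let $M$ be the largest power of two not exceeding $1/(20|\mathcal X|^6\tau)$. Let $M_i$ be the power of two in $[3e^{R_i},6e^{R_i})$. Then $\sum_iM_i\le M$. By Kraft's inequality, there is a binary prefix code with lengths $\log_2(M/M_i)$. Reading its words as least significant bits gives disjoint residue classes $S_i$. Now (6) gives (b). ∎

## Appendix D

We prove Theorem 3. Put $r=\kappa+1$, which is finite by Theorem 1. By Proposition 1 and compactness,

$$\gamma=\min\Big\{\max_{1\le j\le r}\|w(\theta^j)\|_1:\ \min\theta=0,\ \max\theta=1\Big\}$$

lies in $(0,2]$. Let $\epsilon_0=4^{-r}\gamma$.

*Upper bound.* Take a feasible kernel and an output $u$ of positive probability. Put $m=\lfloor k/r\rfloor\ge k/(2r)$ and

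$$g=\Big(\frac{P_{U|Y}(u|\cdot)}{\max_yP_{U|Y}(u|y)}\Big)^m,\qquad s=1-\min g.$$

Applying (2) to sub-tuples gives $\|w(g^j)\|_1\le\epsilon$ for $j\le r$. If $s>0$, expand the powers of $\theta=(1-g)/s$ to obtain $\gamma\le(2/s)^r\epsilon$. In all cases, $s\le2(\epsilon/\gamma)^{1/r}\le\frac12$. Therefore

$$\log\frac{\max_yP_{U|Y}(u|y)}{\min_yP_{U|Y}(u|y)}\le\frac{2s}m\le\frac{8r}k\Big(\frac\epsilon\gamma\Big)^{1/r}=:\rho.\tag{7}$$

The posterior is the exponential tilt of $P_Y$ by $h=\log P_{U|Y}(u|\cdot)$, whose range has length at most $\rho$. Let $\operatorname{Var}_t$ denote the variance under the tilt by $th$. Then

$$D(P_{Y|U=u}\|P_Y)=\int_0^1t\operatorname{Var}_t(h)\,dt\le\rho^2/8.$$

Averaging over $u$ proves the upper bound.

*Lower bound.* Take a non-constant $\theta$ with $|\theta|\le1$ and $w(\theta^j)=0$ for $j<r$. Let $s=(\epsilon/8)^{1/r}\le\frac12$ and $P_{U|Y}(\pm1|y)=(1\pm s\theta(y)/k)/2$.

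The coefficient of $\theta^j$ in $2^kg_{u^k}$ has absolute value at most $s^j$, and $\|w(\theta^j)\|_1\le2$. Hence

$$\|w(2^kg_{u^k})\|_1\le2\sum_{j\ge r}s^j\le4s^r=\epsilon/2.$$

Also $2^kg_{u^k}\ge(1-s/k)^k\ge\frac12$, so (2) holds. Pinsker's inequality gives $I(U;Y)\ge s^2\operatorname{Var}(\theta(Y))/(2k^2)$. ∎

## Appendix E

We prove Theorem 5. Here $r$ is odd and $k\ge r$ is fixed. The variable $t$ ranges over $\{-k,-k+2,\dots,k\}$.

*Achievability.* Let $K_j(t)$ be the coefficient of $z^j$ in $(1+z)^{(k+t)/2}(1-z)^{(k-t)/2}$. It is a polynomial in $t$ with degree $j$, leading coefficient $1/j!$ and the parity of $j$. By symmetry, $E_{r,k}$ is attained by an odd polynomial $p$. We can therefore write

$$p/r!=K_r+\sum_{j=1}^{r-1}\alpha_jK_j,$$

with no $K_0$ term.

Let $\theta$ attain $\mu$. It takes more than $r$ values. Otherwise the indicator of one of its level sets would be a polynomial of degree less than $r$ in $\theta$, contradicting irreducibility. Moreover, no $a_y$ is zero. Hence the map $\vartheta\mapsto(a(\vartheta^j))_{j=1}^{r-1}$ has full rank at $\theta$, because its Jacobian is a scaled Vandermonde matrix.

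By the implicit function theorem, there are functions $\vartheta_s$, converging to $\theta$ as $s\to0$, with

$$a(\vartheta_s^j)=\alpha_js^{r-j}a(\theta^r),\qquad1\le j<r.$$

Use the kernel $P_{U|Y}(\pm1|y)=(1\pm s\vartheta_s(y))/2$. For outputs with sum $t$,

$$a(2^kg_{u^k})=\sum_jK_j(t)s^ja(\vartheta_s^j)=s^ra(\theta^r)\frac{p(t)}{r!}+o(s^r).$$

Since $2^kg_{u^k}\to1$, the leakage is $(2+o(1))s^r\mu E_{r,k}/r!$. The utility is $(\frac12+o(1))s^2$. Choose $s$ so that $2s^r\mu E_{r,k}/r!=(1-\delta)\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ gives the lower bound.

*Converse.* Take feasible kernels along a sequence $\epsilon\to0$, and put $s=\epsilon^{1/r}$. For outputs of positive probability, write

$$P_{U|Y}(u|y)/P_U(u)=1+s\xi_u(y).$$

By (7), the functions $\xi_u$ are uniformly bounded. They satisfy $\mathbb E\xi_u(Y)=0$ and $\sum_uP_U(u)\xi_u=0$, and

$$I(U;Y)=\frac{s^2}2\sum_uP_U(u)\|\xi_u\|^2+O(s^3).\tag{8}$$

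For $j\le k$, condition (2) gives

$$2\Big|a\Big(\prod_{i=1}^j(1+s\xi_{u_i})\Big)\Big|\le s^r(1+O(s)).\tag{9}$$

By inclusion–exclusion, $a(\xi_{u_1}\cdots\xi_{u_j})=O(s^{r-j})$ for $j<r$, uniformly in the outputs.

Pass to a subsequence along which the law of $\xi_U$ converges weakly to a law $\lambda$. This law has compact support and mean zero. Every point of its support is a limit of functions $\xi_u$. By multilinearity, every $\xi$ in the span $V$ of the support satisfies $\mathbb E\xi(Y)=0$ and $a(\xi^j)=0$ for $j<r$. Consequently,

$$|a(\xi^r)|\ge\mu\|\xi\|^r,\qquad\xi\in V.\tag{10}$$

The function $\xi\mapsto a(\xi^r)$ is odd, so it has a zero on the unit circle of any plane. By (10), $\dim V\le1$.

Let $\xi^\pm$ be the endpoints of the convex hull of the support, and put $\zeta=(\xi^+-\xi^-)/2$. Since $\lambda$ has mean zero,

$$\int\|\xi\|^2d\lambda\le\|\zeta\|^2.\tag{11}$$

Choose outputs $u_\pm$ with $\xi_{u_\pm}\to\xi^\pm$, and consider

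$$g_t=(1+s\xi_{u_+})^{(k+t)/2}(1+s\xi_{u_-})^{(k-t)/2}.$$

In its binomial expansion, the coefficient of $s^j$ is a polynomial in $t$ of degree at most $j$. The $t^j$ coefficient of that polynomial is $((\xi_{u_+}-\xi_{u_-})/2)^j/j!$. Up to an error $O(s^{r+1})$, the quantity $a(g_t)$ is therefore a polynomial in $t$ of degree at most $r$, with $t^r$ coefficient $s^r(a(\zeta^r)+o(1))/r!$.

By (9) and the definition of $E_{r,k}$, we obtain $2|a(\zeta^r)|E_{r,k}\le r!$. Together with (8), (10) and (11), this gives

$$\lim\frac{I(U;Y)}{\epsilon^{2/r}}\le\frac12\Big(\frac{r!}{2\mu E_{r,k}}\Big)^{2/r}$$

along the subsequence. The original sequence of feasible kernels was arbitrary, so the upper bound follows. ∎
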